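# Optimize, Then Learn: The Oracle Complexity of Solving Misspecified Variational Inequalities in Advance

Claude

*Autonomous unpublished manuscript*

## Abstract

A misspecified variational inequality (VI) depends on a parameter $\theta^*\in\mathbb R^m$ that is learned from a secondary problem. Existing methods solve it after or during learning. We ask how much of the work can be done before. Suppose that $\theta^*$ is known only to lie in a cube of side $\delta$, and let $R=\delta/\epsilon$.

When the parameter enters through smooth convex costs and the right-hand sides of the constraints, $\mathcal O(\epsilon^{-1}R^{m/2})$ advance queries yield an $\epsilon$-solution for every possible $\theta^*$. Under general Lipschitz dependence the number is $\mathcal O(\epsilon^{-1}R^m)$. We prove that both bounds are optimal, even for randomized methods that may make $c/\epsilon$ further queries after $\theta^*$ is revealed. Misspecified constraint coefficients produce intermediate behavior. With a sufficiently large fixed number of such constraints, the exponent of $R$ lies strictly between $m/2$ and $m$, and it tends to $m$ as that number grows.

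## 1 Introduction

Equilibrium models often contain parameters that must be estimated. Dey, Ahmadi, Yazdandoost Hamedani and Jalilzadeh [1] consider the problem of finding $x^*\in\mathcal X(\theta^*)$ with

$$F(x^*,\theta^*)^\top(u-x^*)\ge0\quad\forall u\in\mathcal X(\theta^*),\qquad \mathcal X(\theta)\triangleq\{x\in X\mid f_j(x,\theta)\le0,\ j=1,\dots,J\},$$

where $F(\cdot,\theta)$ is monotone and $\theta^*$ solves a strongly monotone secondary VI. They propose updating the decision and the parameter simultaneously, in place of the learn-then-optimize scheme, and obtain an $\mathcal O(1/K)$ rate.

A simultaneous method is worthwhile to the extent that work done with an inaccurate parameter remains useful later. This suggests the following question.

> *How many queries to the primary problem must be made while $\theta^*$ is still uncertain, in order to reduce the work that remains once it is known? Does it matter whether the operator or the constraints are misspecified?*

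### 1.1 Literature Review

**Misspecified problems.** Simultaneous schemes are analyzed for deterministic VIs in [1,2], for stochastic VIs in [3], and for saddle point problems in [4]. These works bound the error along a convergent sequence of estimates. They do not address what can be computed before the estimates are accurate.

**Parametric optimization.** The closest earlier result is due to Giesen, Müller, Laue and Swiercy [5]. For minimization problems that are concave in one parameter, they show that $\Theta(\epsilon^{-1/2})$ stored points approximate the solution path. See [6] for several parameters, [7] for refinements, and [8] for simplicial interpolation in jointly convex programs. These results concern the number of points or solves, and they rely on an objective function. Dong, Grigas and Gupta [9] count gradient calls. They show that sharing information between parameter values can beat discretization for strongly convex problems with smooth solution maps.

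**Oracle complexity.** A single monotone VI has complexity $\Theta(1/\epsilon)$ [10,11]. Lower bounds for randomized solvers of one linear system appear in [12,13]. We use the conditional Haar property formulated in [12].

### 1.2 Research Gap and Our Contribution

A monotone VI has no value function, and its solutions may jump as the parameter varies. The direct approach is to solve it at every point of an $\epsilon$-grid, which costs $\mathcal O(\epsilon^{-1}R^m)$ queries. We know of no better upper bound for this class, and of no lower bound beyond $\Omega(1/\epsilon)$. Table 1 summarizes our results.

**Table 1.** Advance queries needed to bring the remaining work below $c/\epsilon$.

| Dependence on $\theta$ | Upper bound | Lower bound |
|---|---|---|
| Costs and right-hand sides | $\epsilon^{-1}R^{m/2}$ | $\epsilon^{-1}R^{m/2}$ |
| Also the coefficients of $r$ constraints | $\epsilon^{-1}R^{\min\{\frac{m+r}2,\ m-\frac m{m+6r+5}\}}$ | $\epsilon^{-1}R^{m-o(1)}$ as $r\to\infty$ |
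| Lipschitz, as in [1] | $\epsilon^{-1}R^m$ (grid) | $\epsilon^{-1}R^m$ |

Our main method halves the exponent by making $\theta$ an additional player, tied to an anchor by a proximal term, and discretizing the anchor. This draws on Minty's parametrization of monotone graphs [14], Dudley's approximation of convex bodies [15], and the proximal method of multipliers [16]. The lower bound for constraints uses a self-similar arrangement of points and hyperplanes. Related recursions appear, for other purposes, in [17,18].

### 1.3 Motivating Example

In the Cournot model of [1], the unknown demand slope $b$ enters the operator through the gradient of the convex function $\frac b2\big((\sum_ix_i)^2+\sum_ix_i^2\big)$. The price cap has the form $b\sum_ix_i\ge\Delta$. If $b$ is bounded away from zero, dividing by $b$ moves the parameter to the right-hand side. The first row of Table 1 then applies with $m=1$, even after a Lipschitz monotone interaction is added to the operator. Thus $\mathcal O(\epsilon^{-3/2})$ queries, made before any demand data arrive, give an $\epsilon$-solution for every slope. The second row shows that no such reduction can exist for general systems of linear constraints.

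**Outline of the paper.** Section 2 states the model, Section 3 gives the methods, and Section 4 presents the bounds. The longer proofs are in the Appendix.

## 2 Preliminaries and Assumptions

**Notation.** Norms are Euclidean unless marked otherwise. After a translation, the parameter is known to lie in $\Theta=[0,\delta]^m$. Throughout, $0<\epsilon\le\delta\le1$ and $R=\delta/\epsilon$. Implicit constants depend on $m$, $J$ and the constant $L\ge1$ below, but not on $\epsilon$, $\delta$ or the dimension of $X$.

**Assumption 2.1.** The following hold.

1. $X$ is compact and convex, with diameter at most $L$. For each $\theta\in\Theta$, $F(\cdot,\theta)$ is monotone on $X$, and each $f_j(\cdot,\theta)$ is convex and differentiable.
2. $F$ and the $f_j$ are bounded by $L$ and $L$-Lipschitz on $X\times\Theta$. Each $\nabla_xf_j$ is bounded by $L$ and $L$-Lipschitz in $x$.
3. For each $\theta\in\Theta$, some $x^\circ\in X$ satisfies $f_j(x^\circ,\theta)\le-1/L$ for all $j$.

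This is a quantitative form of the assumptions of [1] on the primary problem, with Slater's condition imposed at each candidate for $\theta^*$.

**Assumption 2.2 (with $r\le J$).** In addition, $F(x,\theta)=F_0(x)+\nabla_x\varphi(x,\theta)$, where $F_0$ is monotone and $\varphi(\cdot,\theta)$ is convex. The gradients of $\varphi$ and of the $f_j$ in $(x,\theta)$ are bounded by $L$ and $L$-Lipschitz. For $j>r$, we have $f_j(x,\theta)=g_j(x)-c_j(\theta)$.

**Definition 2.1.** A point $x\in X$ is an *$\epsilon$-solution at $\theta$* if

$$\sup_{u\in\mathcal X(\theta)}F(u,\theta)^\top(x-u)\le\epsilon\qquad\text{and}\qquad\mathbf 1^\top[f(x,\theta)]_+\le\epsilon .$$

**Definition 2.2.** A query at $(x,\theta)\in X\times\Theta$ returns $F$, $f$ and $\nabla_xf$. Under Assumption 2.2 it also returns $\nabla_\theta\varphi$ and $\nabla_\theta f$. A *$(P,Q)$-method* knows $X$ and makes at most $P$ adaptive queries. It then receives $\theta^*$, makes at most $Q$ more queries, and outputs a point. For every instance of the class, in every dimension, and every $\theta^*\in\Theta$, the output must be an $\epsilon$-solution at $\theta^*$ with probability at least $2/3$. Only queries are counted.

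Let $\Lambda=L^3+1$ and $Z=X\times[0,\Lambda]^J$. For $z=(x,\lambda)\in Z$ define

$$G(z,\theta)\triangleq\Big(F(x,\theta)+\sum_j\lambda_j\nabla_xf_j(x,\theta),\ -f(x,\theta)\Big),$$

$$\Gamma(z,\theta)\triangleq\sup_{z'\in Z}\big\{F(x',\theta)^\top(x-x')+\lambda'^\top f(x,\theta)-\lambda^\top f(x',\theta)\big\}.\tag{1}$$

The operator $G(\cdot,\theta)$ is monotone and $\mathcal O(1)$-Lipschitz. The expression in braces is convex in $z$ and at most $G(z,\theta)^\top(z-z')$. Also, $\Gamma(z,\cdot)$ is $\mathcal O(1)$-Lipschitz.

**Lemma 2.1.** *If $\Gamma(z,\theta)\le\epsilon$, then $x$ is an $\epsilon$-solution at $\theta$.*

*Proof.* Taking $\lambda'=0$ and $x'\in\mathcal X(\theta)$ in (1) bounds the gap. A KKT pair $(x^*,\lambda^*)$ at $\theta$ satisfies $F(x^*,\theta)^\top(u-x^*)+\lambda^{*\top}f(u,\theta)\ge0$ for all $u\in X$. The choice $u=x^\circ$ gives $\|\lambda^*\|_1\le L^3$. Now take $x'=x^*$ in (1), maximize over $\lambda'$, and use the same inequality with $u=x$. This gives $(\Lambda-L^3)\mathbf 1^\top[f(x,\theta)]_+\le\epsilon$. ∎

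**Lemma 2.2 (Extragradient [10]).** *Let $T$ be $L_T$-Lipschitz on a closed convex set $W$. From $w_0\in W$, the extragradient method with step $1/(2L_T)$ uses $2K$ evaluations to produce $w_1,\dots,w_K\in W$ with*

$$\frac1K\sum_{k=1}^KT(w_k)^\top(w_k-w)\le\frac{L_T\|w_0-w\|^2}K\qquad\forall w\in W.$$

**Proposition 2.3.** *Under Assumption 2.1 there are a $(0,\mathcal O(\epsilon^{-1}))$-method and an $(\mathcal O(\epsilon^{-1}R^m),0)$-method.*

*Proof.* Apply Lemma 2.2 to $G(\cdot,\theta)$ and average the iterates. This gives $\Gamma(z,\theta)\le\epsilon/2$ in $\mathcal O(1/\epsilon)$ queries. The first method does this at $\theta^*$. The second does it on a grid whose spacing is a small multiple of $\epsilon$, and returns the point stored at the grid point nearest $\theta^*$. ∎

## 3 Proposed Method

Suppose that Assumption 2.2 holds. We use the normalized parameter $\tau=\theta/\delta\in[0,1]^m$, writing $f(x,\tau)$ for $f(x,\delta\tau)$, and similarly for the other data. The $\tau$-gradients of $\varphi$ and $f$ are then bounded by $\mathcal O(\delta)$ and $\mathcal O(\delta)$-Lipschitz.

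Split the variables as

$$\zeta=(x,\lambda_{>r}),\qquad\xi=(\tau,\nu)\in[0,1]^m\times[0,\Lambda]^r,\qquad\nu=\lambda_{\le r},$$

and define

$$\Psi(\zeta,\xi)\triangleq\varphi(x,\tau)+\sum_{j\le r}\nu_jf_j(x,\tau)+\sum_{j>r}\lambda_jc_j(\tau),$$

$$G_0(\zeta)\triangleq\Big(F_0(x)+\sum_{j>r}\lambda_j\nabla g_j(x),\ -g_{>r}(x)\Big).$$

The function $\Psi$ is convex in $\zeta$. Choose $M=C\delta$, with $C$ large enough that $\nabla_\xi\Psi(\zeta,\cdot)$ is $M$-Lipschitz, $\|\nabla_\tau\Psi\|\le M$, and

$$\Lambda\big\|f_{\le r}(x,\tau')-f_{\le r}(x,\tau)-\nabla_\tau f_{\le r}(x,\tau)(\tau'-\tau)\big\|_1\le\tfrac M2\|\tau'-\tau\|^2.\tag{2}$$

For an anchor $p$ in the box $\mathcal B=[-1,2]^m\times[0,\Lambda]^r$, put

$$\Phi_p(\zeta,\xi)\triangleq\Psi(\zeta,\xi)-2M\|\xi-p\|^2,\qquad T_p\triangleq(G_0+\nabla_\zeta\Phi_p,\ -\nabla_\xi\Phi_p).$$

Then $\Phi_p$ is convex-concave. The operator $T_p$ is $\mathcal O(1)$-Lipschitz and can be evaluated with one query.

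Triangulate $\mathcal B$ by simplices of diameter at most $h=R^{-1/2}$, using $\mathcal O(R^{(m+r)/2})$ vertices. For $\bar p\in\mathcal B$, let $\mathbb E_{\bar p}$ denote averaging over the vertices $p$ with the barycentric weights of $\bar p$.

---

**Algorithm 1: Anchored parameter method**

*Before learning,* for each vertex $p$:

1. Run $\mathcal O(1/\epsilon)$ extragradient steps on $T_p$, so that the bound in Lemma 2.2 is at most $\epsilon$. Let $(\zeta_p,\xi_p)$ be the average iterate.
2. For each $\ell\le m$, reset $\tau_{p,\ell}$ to $0$ if $p_\ell=-1$, and to $1$ if $p_\ell=2$.
3. Store the affine model $\tilde f_p(\tau)=f_{\le r}(x_p,\tau_p)+\nabla_\tau f_{\le r}(x_p,\tau_p)(\tau-\tau_p)$.

*After learning $\tau^*$:*

4. Find a solution $\bar p$ of the VI on $\mathcal B$ with operator $V(\bar p)=\big(\mathbb E_{\bar p}\tau_p-\tau^*,\ -\mathbb E_{\bar p}\tilde f_p(\tau^*)\big)$.
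5. Output $\bar x=\mathbb E_{\bar p}x_p$.

---

Step 4 uses no queries. It has a solution by Brouwer's theorem, because $V$ is continuous.

When $r\ge m$, Algorithm 1 is no better than the grid, so we give a second method. Fix $z^\circ\in Z$, and let $z(\tau)$ solve the VI on $Z$ with the strongly monotone operator $G(\cdot,\tau)+\epsilon(\cdot-z^\circ)$.

---

**Algorithm 2: Adaptive grid method**

*Before learning:*

1. Set $k=R^{1/(m+6r+4)}$ and $n=\lceil R/k\rceil$.
2. At each $\tau\in\{0,1/n,\dots,1\}^m$, use restarted extragradient (Appendix B) to compute $\hat z(\tau)$ within $1/k$ of $z(\tau)$.
3. Accept a grid cell if the values of $\hat z$ at its vertices are within $(m+2)/k$ of one another. On every other cell, run the grid method of Proposition 2.3.

*After learning $\tau^*$:*

4. In an accepted cell, output the $x$-part of the multilinear interpolant of $\hat z$ at $\tau^*$. Otherwise use the output of the grid method.

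---

## 4 Complexity Analysis

We begin with the upper bounds. Both algorithms are deterministic. Their proofs give $\Gamma=\mathcal O(\epsilon)$ for all $\theta^*$ at once. By Lemma 2.1, running them with a constant fraction of $\epsilon$ gives $\epsilon$-solutions.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, Algorithm 1 yields a $(P,0)$-method with $P=\mathcal O(\epsilon^{-1}R^{(m+r)/2})$.*

*Proof.* See Appendix A.

**Theorem 4.2.** *Under the same assumptions, Algorithm 2 yields a $(P,0)$-method with $P=\mathcal O(\epsilon^{-1}R^{m-m/(m+6r+5)})$.*

*Proof.* See Appendix B.

The lower bounds need two lemmas. The first allows a fixed number of constraints to distinguish many nearby parameter values.

**Lemma 4.3.** *Let $D\ge2$ be an integer, let $\kappa=\log_D36$, and let $n$ be a power of $D$. There are $a_i\in\mathbb R_+^{D+2}$ and $b_j\in\mathbb R^{D+2}$, for $0\le i,j<n$, with $\|a_i\|_1\le4$, $\|b_j\|_\infty\le2$, and*

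$$\operatorname{sign}(i-j)\,a_i^\top b_j\ge n^{-\kappa}\qquad(i\ne j).$$

*Proof.* See Appendix C.

The second limits the progress that one query can make on many parameter values together. Fix $\mu\in(0,1)$ and an integer $N\ge1$. Let $U$ be a Haar orthogonal $d\times d$ matrix, and let $E$ consist of the first $N$ columns of the identity. Put

$$q=\sqrt{1-\mu},\qquad S=(I-EE^\top)U,\qquad y^c=\sqrt\mu\,(I-qS)^{-1}Ee_c\quad(c=1,\dots,N).\tag{3}$$

**Lemma 4.4.** *We have $\|y^c\|\le1$, and $\mathbb E\|y^c\|^2\to1$ as $d\to\infty$. Suppose that a randomized algorithm multiplies $U$ by $t$ adaptively chosen vectors, and let $\Pi$ be the orthogonal projector onto their span. Then, for fixed $t$ and uniformly over algorithms,*

$$\mathbb E\sum_{c=1}^N\|\Pi y^c\|^2\le\mu t+o(1)\qquad(d\to\infty).$$

*Proof.* See Appendix D.

**Theorem 4.5 (Lower Bounds).** *Fix $m$ and an integer $D\ge2$, and let $\kappa=\log_D36$. There are $L_0,c_0,\epsilon_0>0$, depending only on $m$ and $D$, with the following property. If $L\ge L_0$ and $\epsilon\le\epsilon_0$, then every $(P,Q)$-method with $Q\le c_0/\epsilon$ satisfies:*

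1. *Under Assumption 2.1, $P\ge c_0\epsilon^{-1}R^m$. This holds even if $J=0$ and $F$ is affine in each of $x$ and $\theta$.*
2. *Under Assumptions 2.1 and 2.2 with $r\ge k(D+2)$, where $k\in\{0,\dots,m\}$,*
$$P\ge c_0\,\epsilon^{-1}R^{\frac{m-k}2+\frac k{1+\kappa}}.$$
*This holds even if the constraints are affine in each of $x$ and $\theta$. For $k=m$, it holds even if $F$ does not depend on $\theta$.*

*Proof.* See Appendix E.

Let $e(m,r)$ be the infimum of the exponents $e$ for which an $(\mathcal O(\epsilon^{-1}R^e),0)$-method exists under Assumptions 2.1 and 2.2, for every fixed $L$ and $J\ge r$.

**Corollary 4.6.** *Let $L$ be sufficiently large and $\epsilon$ sufficiently small.*

1. *Up to constant factors, a $(P,Q)$-method exists if and only if*
$$Q\gtrsim\epsilon^{-1}\qquad\text{or}\qquad P\gtrsim\epsilon^{-1}R^{e}.$$
*Here $e=m$ under Assumption 2.1, and $e=m/2$ if Assumption 2.2 also holds with $r=0$.*
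2. *For all $m$ and $r$,*
$$\frac m2+\frac1{10}\min\Big\{m,\Big\lfloor\frac r{218}\Big\rfloor\Big\}\le e(m,r)\le\min\Big\{\frac{m+r}2,\ m-\frac m{m+6r+5}\Big\}.$$
*Moreover, $m/2<e(m,r)<m$ for every $r\ge39$, and $e(m,r)\to m$ as $r\to\infty$.*

*Proof.* Part 1 combines Proposition 2.3, Theorem 4.1 and Theorem 4.5, with $k=0$ in the second case. The upper bounds in part 2 are Theorems 4.1 and 4.2. For the displayed lower bound take $D=216$, so that $1/(1+\kappa)=3/5$. For $r\ge39$ take $D=37$ and $k=1$. For the limit take $k=m$ and let $D\to\infty$. ∎

**Remark 4.1 (Simultaneous methods).** Fix any $t>0$. Suppose that a method makes $t/\epsilon$ primary queries while $\theta^*$ is undetermined within a cube of side $C_t\epsilon$, with $C_t$ large enough. In the worst case it then needs another $c_0/\epsilon$ queries, where $c_0$ does not depend on $t$. In the other direction, our methods need $\theta^*$ only to accuracy $\mathcal O(\epsilon)$, because $\Gamma$ is Lipschitz in $\theta$.

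**Remark 4.2 (Relaxed gap).** The relaxed gap of [1] takes the supremum over all $u\in X$ with $\mathbf 1^\top[f(u,\theta)]_+\le\epsilon$. It dominates the gap in Definition 2.1 and is at most $\Gamma+\Lambda\epsilon$. Our lower bounds therefore apply to it, and our methods make it $\mathcal O(\epsilon)$.

**Remark 4.3 (Scope).** We do not determine $e(m,r)$ exactly for $r\ge1$. The bounds concern queries rather than arithmetic operations, and the hard instances have large dimension.

# Appendix: Technical Proofs

## A Proof of Theorem 4.1

Put $\mathcal L(x,\lambda,\tau)=\varphi(x,\tau)+\lambda^\top f(x,\tau)$ and

$$\mathcal K(z,z',\tau)\triangleq F_0(x')^\top(x-x')+\mathcal L(x,\lambda',\tau)-\mathcal L(x',\lambda,\tau).$$

This function is convex in $z$. Convexity of $\varphi$ gives

$$\Gamma(z,\tau)\le\sup_{z'\in Z}\mathcal K(z,z',\tau).\tag{4}$$

**The stored points.** Define

$$B(\zeta,\zeta')=F_0(x')^\top(x-x')+\sum_{j>r}\big(\lambda_j'g_j(x)-\lambda_jg_j(x')\big).$$

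It is convex in $\zeta$ and at most $G_0(\zeta)^\top(\zeta-\zeta')$. Since $\Phi_p$ is convex-concave, Lemma 2.2 and Jensen's inequality give

$$B(\zeta_p,\zeta')+\Phi_p(\zeta_p,\xi')-\Phi_p(\zeta',\xi_p)\le\epsilon\qquad\forall\zeta',\xi'.\tag{5}$$

If $p_\ell=2$, then $\partial\Phi_p/\partial\tau_\ell\ge-M+4M>0$ throughout the domain. If $p_\ell=-1$, this derivative is negative. Step 2 therefore cannot decrease $\Phi_p(\zeta',\xi_p)$, so it preserves (5).

**The weights.** Write $\bar p=(\bar p_\tau,\bar p_\nu)$ and $\mathbb E=\mathbb E_{\bar p}$, and fix $\ell\le m$. If $-1<\bar p_\ell<2$, the VI in Step 4 gives $V_\ell(\bar p)=0$. If $\bar p_\ell=-1$, it gives $V_\ell(\bar p)\ge0$. In that case every vertex of positive weight has $p_\ell=-1$, so also $V_\ell(\bar p)=-\tau_\ell^*\le0$. The face $\bar p_\ell=2$ is symmetric. Hence

$$\mathbb E\tau_p=\tau^*,\qquad(\nu'-\bar p_\nu)^\top\mathbb E\tilde f_p(\tau^*)\le0\quad\forall\nu'\in[0,\Lambda]^r.\tag{6}$$

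**Averaging.** Set

$$\bar\zeta=\mathbb E\zeta_p,\qquad\bar\xi=\mathbb E\xi_p=(\tau^*,\bar\nu),\qquad\xi^\circ=(\tau^*,\bar p_\nu),\qquad v=\mathbb E\|\xi_p-\bar\xi\|^2.$$

By convexity, (2) and (6), every $\nu'\in[0,\Lambda]^r$ satisfies

$$\Psi(\bar\zeta,(\tau^*,\nu'))\le\mathbb E\Psi(\zeta_p,\xi^\circ)+(\nu'-\bar p_\nu)^\top\mathbb Ef_{\le r}(x_p,\tau^*)\le\mathbb E\Psi(\zeta_p,\xi^\circ)+\tfrac M2v.$$

Smoothness in $\xi$ gives $\mathbb E\Psi(\zeta',\xi_p)\le\Psi(\zeta',\bar\xi)+\frac M2v$.

Let $\bar z\in Z$ consist of $\bar\zeta$ and $\bar\nu$, and let $z'$ consist of $\zeta'$ and $\nu'$. Expanding the definitions shows that

$$\mathcal K(\bar z,z',\tau^*)=B(\bar\zeta,\zeta')+\Psi(\bar\zeta,(\tau^*,\nu'))-\Psi(\zeta',\bar\xi).$$

Averaging (5) with $\xi'=\xi^\circ$ therefore yields

$$\mathcal K(\bar z,z',\tau^*)\le\epsilon+Mv+2M\,\mathbb E\big(\|\xi^\circ-p\|^2-\|\xi_p-p\|^2\big).\tag{7}$$

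Because $\mathbb Ep=\bar p$, the last expectation equals

$$\|\xi^\circ-\bar p\|^2-\|\bar\xi-\bar p\|^2+2\,\mathbb E(\xi_p-\bar\xi)^\top(p-\bar p)-v.$$

The first two terms sum to $-\|\bar\nu-\bar p_\nu\|^2\le0$, and the third is at most $2h\sqrt v$. By (4),

$$\Gamma(\bar z,\tau^*)\le\epsilon+4Mh\sqrt v-Mv\le\epsilon+4Mh^2=(1+4C)\epsilon.$$

Each of the $\mathcal O(R^{(m+r)/2})$ vertices costs $\mathcal O(1/\epsilon)$ queries. ∎

For $r=0$, inequality (7) holds for all probability weights with $\mathbb E\tau_p=\tau^*$, and its right-hand side is linear in those weights. Step 4 can then be replaced by a linear program.

## B Proof of Theorem 4.2

**The stored points.** Apply Lemma 2.2 to $T=G(\cdot,\tau)+\epsilon(\cdot-z^\circ)$ with $K=\lceil4L_T/\epsilon\rceil$. Since $T(w)^\top(w-z(\tau))\ge\epsilon\|w-z(\tau)\|^2$, the average iterate is at most half as far from $z(\tau)$ as $w_0$ is. Restart from the average $\mathcal O(\log(2k))$ times to obtain $\hat z(\tau)$.

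Convexity and monotonicity give

$$G(z,\tau)^\top(z-z')\ge F_0(x)^\top(x-x')+\mathcal L(x,\lambda',\tau)-\mathcal L(x',\lambda,\tau)\ge\mathcal K(z,z',\tau).\tag{8}$$

Lemma 2.2, applied to the last run, thus also shows that $\sup_{z'}\mathcal K(\hat z(\tau),z',\tau)=\mathcal O(\epsilon)$.

**Accepted cells.** Let $\tau_i$ be the vertices of an accepted cell. Write $\tau^*=\sum_iw_i\tau_i$ with the interpolation weights, and put $\hat z_i=\hat z(\tau_i)$. The gradient $\nabla_\tau\mathcal K$ is $\mathcal O(\delta)$-Lipschitz in $(z,\tau)$. Therefore

$$\mathcal K(\hat z_i,z',\tau^*)=\mathcal K(\hat z_i,z',\tau_i)+\nabla_\tau\mathcal K(\hat z_1,z',\tau_1)^\top(\tau^*-\tau_i)+\mathcal O\Big(\frac\delta n\Big(\frac1k+\frac1n\Big)\Big).$$

The linear terms average to zero. The remainder is $\mathcal O(\epsilon)$ because $n\ge R/k$ and $k^2\le R$. Convexity and (4) give $\Gamma(\sum_iw_i\hat z_i,\tau^*)=\mathcal O(\epsilon)$.

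**Rejected cells.** Fix a grid line in direction $e_\ell$. Take points $\tau$ and $\tau'=\tau+se_\ell$ on it, with $s>0$, and put $z=z(\tau)$ and $z'=z(\tau')$. Add the two variational inequalities, and use the first inequality in (8) and the monotonicity of $F_0$. This gives

$$\epsilon\|z-z'\|^2\le\int_0^s\big[\partial_\ell\mathcal L(x,\lambda',\tau+te_\ell)-\partial_\ell\mathcal L(x',\lambda,\tau+te_\ell)\big]\,dt,$$

where $\partial_\ell$ is the partial derivative in $\tau_\ell$. Associate with $\tau$ the vector $\sigma=(\alpha,\beta,\nu)\in\mathbb R^{2r+1}$, where $\nu=\lambda_{\le r}$ and

$$\alpha=\delta^{-1}\Big(\partial_\ell\varphi(x,\tau)+\sum_{j>r}\lambda_j\partial_\ell c_j(\tau)\Big)-C_1\tau_\ell,\qquad\beta=\delta^{-1}\partial_\ell f_{\le r}(x,\tau).$$

These vectors lie in a ball of radius $\mathcal O(1)$. Moving the parameter to $\tau$ or $\tau'$ changes each term of the integrand by $\mathcal O(\delta s)$. For a large enough constant $C_1$, we obtain

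$$\epsilon\|z-z'\|^2\le\delta s\,\omega(\sigma,\sigma'),\qquad\omega(\sigma,\sigma')\triangleq\alpha-\alpha'+\nu'^\top\beta-\nu^\top\beta'.\tag{9}$$

The function $\omega$ is antisymmetric, and it is $\mathcal O(1)$-Lipschitz on that ball.

Let $\sigma_0,\dots,\sigma_n$ be the vectors along the line. By (9), $\omega(\sigma_i,\sigma_j)\ge0$ whenever $i\le j$. Call the edge $(i,i+1)$ *bad* if $\omega(\sigma_i,\sigma_{i+1})\ge k^{-3}$. If this edge is bad and $j>i$, then $\omega(\sigma_j,\sigma_{i+1})\le0$, and so $\|\sigma_i-\sigma_j\|=\Omega(k^{-3})$. A packing bound in $\mathbb R^{2r+1}$ shows that each line has $\mathcal O(k^{6r+3})$ bad edges.

Across an edge that is not bad, (9) gives $\|z-z'\|^2\le(R/n)k^{-3}\le k^{-2}$. Every cell without a bad edge is therefore accepted, and only $\mathcal O(n^{m-1}k^{6r+3})$ cells are rejected. A rejected cell has side at most $k\epsilon$ in $\theta$, so it needs $\mathcal O(k^m)$ solves. The total number of queries is

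$$\mathcal O\Big(\epsilon^{-1}\big(R^mk^{-m}\log(2k)+R^{m-1}k^{6r+4}\big)\Big)=\mathcal O\big(\epsilon^{-1}R^{m-\frac m{m+6r+4}}\log(2R)\big).$$

The slightly larger exponent in the theorem absorbs the logarithm. ∎

## C Proof of Lemma 4.3

Let $n=D^K$, and let $i_0,\dots,i_{K-1}$ be the base-$D$ digits of $i$, most significant first. Put $\rho=1/6$, $\sigma(s,t)=\operatorname{sign}(s-t)$, and

$$u_i=\sum_{k>l}\rho^{k+l}\sigma(i_k,i_l).$$

Then $|u_i|\le\frac12((1-\rho)^{-2}-1)=0.22$. Define

$$a_i=\Big(\sum_k\rho^ke_{i_k},\ 1-u_i,\ 1\Big),\qquad b_j=\Big(\Big(\sum_l\rho^l\sigma(s,j_l)\Big)_{s=0}^{D-1},\ 1,\ u_j-1\Big).$$

We have $a_i\ge0$, and the norm bounds follow from $\sum_k\rho^k\le1.2$. Since $\sigma$ is antisymmetric,

$$\begin{aligned}a_i^\top b_j&=\sum_{k,l}\rho^{k+l}\sigma(i_k,j_l)-u_i+u_j\\&=\sum_k\rho^{2k}\sigma(i_k,j_k)+\sum_{k>l}\rho^{k+l}\big[\sigma(i_k,j_l)-\sigma(i_k,i_l)\big]+\sum_{k<l}\rho^{k+l}\big[\sigma(i_k,j_l)-\sigma(j_k,j_l)\big].\end{aligned}$$

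Let $k_0$ be the first position at which $i$ and $j$ differ. Every term with $\min(k,l)<k_0$ vanishes. The term $k=l=k_0$ equals $\rho^{2k_0}\operatorname{sign}(i-j)$. The remaining terms have total absolute value at most $2\rho^{2k_0}((1-\rho)^{-2}-1)=0.88\rho^{2k_0}$. Hence

$$\operatorname{sign}(i-j)\,a_i^\top b_j\ge0.12\cdot36^{-(K-1)}\ge36^{-K}=n^{-\kappa}.\qquad∎$$

## D Proof of Lemma 4.4

We use the following fact [12, Theorem 3.1]. Given the products of $U$ with adaptively chosen vectors spanning a subspace $V$, the restriction of $U$ to $V^\perp$ is a uniformly distributed isometry onto $(UV)^\perp$. For a randomized algorithm, we also condition on its random seed.

**Claim.** *Let $\dim V=s$. Let $a$ and $v\perp V$ have norm at most one and be determined by the conditioning. For $k\ge1$ and $d>s+k$,*

$$\mathbb E\,|a^\top US^{k-1}v|\le k\sqrt{\frac{s+k}{d-s-k}}.\tag{10}$$

We may assume $v\ne0$. The vector $Uv$ is uniform on a sphere of radius at most one in a space of dimension $d-s$. Thus $\mathbb E(a^\top Uv)^2\le1/(d-s)$, which proves the case $k=1$.

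For $k>1$, let $V'=V+\operatorname{span}v$. Write $Sv=v'+v''$ with $v'\perp V'$ and $v''\in V'$. Summing the second-moment bound over an orthonormal basis of $V'$ gives $\mathbb E\|v''\|^2\le(s+1)/(d-s)$. Now condition also on $Uv$, and apply the induction hypothesis to $v'$ with $(s+1,k-1)$. Since $\|S\|\le1$, this proves (10).

**Norms.** We have $y^c=qSy^c+\sqrt\mu Ee_c$, and the two summands are orthogonal. Also $\|Sy^c\|^2=\|y^c\|^2-\|E^\top Uy^c\|^2$. Therefore

$$\|y^c\|^2=1-\frac{q^2}\mu\|E^\top Uy^c\|^2\le1.$$

Expand $y^c=\sqrt\mu\sum_{k\ge0}q^kS^kEe_c$. By (10) with $V=\{0\}$ and dominated convergence, $\mathbb E\|E^\top Uy^c\|\to0$. Since $\|E^\top Uy^c\|\le1$, it follows that $\mathbb E\|y^c\|^2\to1$.

**Progress per query.** By Gram–Schmidt and padding, which can only enlarge the span, we may assume that the queries $u_1,\dots,u_t$ are orthonormal. Let $W=(I-qS)^{-1}$. Since $EE^\top=I-SS^\top\preceq I-q^2SS^\top$,

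$$\sum_cy^c(y^c)^\top\preceq\mu W(I-q^2SS^\top)W^\top=\mu(W+W^\top-I).$$

Consequently,

$$\sum_c(u_s^\top y^c)^2\le\mu\Big(1+2\sum_{k\ge1}q^k\,u_s^\top S^ku_s\Big).$$

Apply (10) just before query $s$, with $v=u_s$ and $a=(I-EE^\top)u_s$. Each term of the series has expectation tending to zero and is bounded by $q^k$. So the right-hand side has expectation $\mu+o(1)$. Summing over $s\le t$ completes the proof. ∎

## E Proof of Theorem 4.5

Let $\mu\in(0,1/8]$, to be fixed below.

**Step 1: Selectors.** Put $\vartheta_i=\delta i/n$ for $0\le i<n$. A *selector of size $n$* is a constrained VI with one parameter $\vartheta\in[0,\delta]$, operator $A(v,\vartheta)$ and domain $Y$, with two properties. First, the leading $n$ coordinates $\pi(v)$ of each $v\in Y$ form a probability vector. Second, for each $i$ there is a point $v^i$, feasible at $\vartheta_i$, with $\pi(v^i)=e_i$ and

$$A(v^i,\vartheta_i)^\top(v-v^i)\ge\mu\,(1-\pi_i(v))\qquad\text{for all $v$ feasible at }\vartheta_i.\tag{11}$$

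We use three kinds. Whenever the rule below gives no $n\ge1$, we use a single point, which is a selector of size one.

*(a) Cost selector.* Let $Y$ be the convex hull of the points $v^j=(e_j,\,j/n,\,j^2/n^2)$. Write $v=(\pi,s,t)$ and let $A=\nabla_v(\delta t-2\vartheta s)$. The left-hand side of (11) equals $\delta\sum_j\pi_j(j-i)^2/n^2$. So we may take $n=\lfloor(\delta/\mu)^{1/2}\rfloor$.

*(b) Skew selector.* Let $Y$ be the simplex and $v^j=e_j$. Put

$$A(\pi,\vartheta)_j=\sum_{i\ne j}\frac{2\vartheta-\vartheta_i-\vartheta_j}{i-j}\,\pi_i.$$

The matrix of this operator is $\Sigma\mathsf H+\mathsf H\Sigma$, where $\Sigma=\operatorname{diag}(\vartheta-\vartheta_i)$ and $\mathsf H$ has zero diagonal and entries $\mathsf H_{ji}=1/(i-j)$. It is skew-symmetric, so $A$ is monotone. Hilbert's inequality gives $\|\mathsf H\|<4$. The left-hand side of (11) equals $(\delta/n)(1-\pi_i)$. So we may take $n=\lfloor\delta/\mu\rfloor$.

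*(c) Constraint selector.* With the vectors of Lemma 4.3, let

$$Y=\operatorname{conv}\{(e_j,\,b_j,\,\vartheta_jb_j):0\le j<n\}\times[0,3].$$

Write $v=(\pi,s,s',t)$, let $A=\nabla_vt$, and impose the $D+2$ constraints

$$\vartheta s-s'-t\mathbf 1\le0.$$

Every point with $t=3$ satisfies them with margin one. The point $v^i=(e_i,b_i,\vartheta_ib_i,0)$ is feasible at $\vartheta_i$. If $v$ is feasible at $\vartheta_i$, multiplying the constraints by $a_i\ge0$ gives

$$4t\ge\sum_j\pi_j(\vartheta_i-\vartheta_j)\,a_i^\top b_j\ge\delta n^{-1-\kappa}(1-\pi_i).$$

So we may take for $n$ the largest power of $D$ with $n^{1+\kappa}\le\delta/(4\mu)$.

**Step 2: The instance.** Choose a selector $(Y_\ell,A_\ell)$ of size $n_\ell$ for each coordinate of $\theta$. For part 1, use $m$ skew selectors. For part 2, use $k$ constraint selectors and $m-k$ cost selectors. Let $N=\prod_\ell n_\ell$, and index the vectors in (3) by the tuples $c=(c_1,\dots,c_m)$.

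Let $X$ consist of all $x=(v_1,\dots,v_m,\chi,y)$ such that:

- $v_\ell\in Y_\ell$ for each $\ell$;
- $\chi$ is a probability distribution on the tuples, with $\ell$-th marginal $\pi(v_\ell)$;
- $y$ lies in the unit ball of $\mathbb R^d$.

Keep the constraints of the selectors, adding constant constraints $f_j\equiv-1$ if more are required. Define

$$F(x,\theta)=\big(A_1(v_1,\theta_1),\dots,A_m(v_m,\theta_m),\ \mu\chi,\ y-qSy-\sqrt\mu E\chi\big).$$

The ranges of $S$ and $E$ are orthogonal. So for arbitrary vectors $\chi$ and $y$,

$$y^\top(qSy+\sqrt\mu E\chi)\le\tfrac12\|y\|^2+\tfrac12\big(q^2\|y\|^2+\mu\|\chi\|^2\big).$$

Applying this to differences gives

$$(F(x,\theta)-F(x',\theta))^\top(x-x')\ge\tfrac\mu2\|y-y'\|^2.\tag{12}$$

The instance satisfies Assumption 2.1 with a constant $L_0$ that depends only on $m$ and $D$. It has a Slater point $x^\circ$ with margin one and $y^\circ=0$. In part 2 it also satisfies Assumption 2.2, with $\varphi$ the sum of the linear costs of the selectors. Everything except $U$ may be disclosed to the method, and one product with $U$ answers any query.

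**Step 3: An $\epsilon$-solution locates $y^c$.** Let $\theta^c=(\delta c_\ell/n_\ell)_{\ell\le m}$ and $x^c=(v_1^{c_1},\dots,v_m^{c_m},e_c,y^c)$. The point $x^c$ is feasible at $\theta^c$. By (11) and the union bound, every $x\in\mathcal X(\theta^c)$ satisfies

$$F(x^c,\theta^c)^\top(x-x^c)\ge\mu\sum_\ell\big(1-\pi_{c_\ell}(v_\ell)\big)-\mu(1-\chi_c)\ge0.\tag{13}$$

Let $\hat x$ be an $\epsilon$-solution at $\theta^c$. The point $\tilde x=(1-\epsilon)\hat x+\epsilon x^\circ$ is feasible, and so is $u=(\tilde x+x^c)/2$. Using $\tilde x-u=u-x^c$, then (12) and (13), we get

$$\epsilon\ge F(u,\theta^c)^\top(\hat x-u)\ge F(u,\theta^c)^\top(u-x^c)-L_0^2\epsilon\ge\tfrac\mu8\|(1-\epsilon)\hat y-y^c\|^2-L_0^2\epsilon.$$

Fix $\mu=32(1+L_0^2)\epsilon$, and choose $\epsilon_0$ so that $\mu\le1/8$. Then $y^c$ is within $1/2$ of the span of $\hat y$.

**Step 4: Counting queries.** Run the first phase of the method once. From its final state, run the second phase separately for each $\theta^c$. Finally, multiply $U$ by the $y$-part of each of the $N$ outputs. This uses at most $t=P+N(Q+1)$ products. Let $\Pi$ be the projector onto the span of the queried vectors.

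For each $c$, the quantity $\|y^c-\Pi y^c\|^2$ is always at most $1$. By Step 3, it is at most $1/4$ with probability at least $2/3$. Its expectation is therefore at most $1/2$. Lemma 4.4 now gives

$$N\big(\tfrac12-o(1)\big)\le\mathbb E\sum_c\|\Pi y^c\|^2\le\mu t+o(1).$$

Letting $d\to\infty$, we conclude that

$$\frac PN+Q+1\ge\frac1{2\mu}.$$

If $Q\le1/(8\mu)$, this implies $P\ge N/(4\mu)$. Since $\mu=\Theta(\epsilon)$, Step 1 gives $N=\Omega(R^m)$ in part 1 and $N=\Omega\big(R^{(m-k)/2+k/(1+\kappa)}\big)$ in part 2. ∎
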